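\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Maximum Total Service Rate of Reed-Muller Codes and the Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region (SRR) of a storage code describes the request rates that its servers can sustain together. For the Reed-Muller code $\RM(r,m)$, with the monomial generator matrix and unit server capacities, the maximum total rate is known to lie between $2^{m-r}$ and $2^{m-r}+1-2^{-r}$. Yu, Sun, and Zhang [arXiv:2608.00810] reported the value $13/3$ for $\RM(2,4)$. We find the general law behind this number. For all $1\le r<m$ the maximum is $2^{m-r}+1-\delta$ with $\rho/12\le\delta\le\rho$, where $2^{m-r}/\rho$ is the Rao bound for binary orthogonal arrays with $m$ columns and strength $m-r$. We show that $\delta/\rho\to1$ as $m\to\infty$ if $m-r$ is fixed or $r=o(\sqrt m)$, and we determine $\delta$ exactly for every $\RM(2,m)$ and every $\RM(r,r+2)$.
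\end{abstract}

\section{Introduction}

A coded storage system can answer one request from many different groups of servers, and these groups compete for the same capacity. The service rate region (SRR) is the polytope of request rates that can be met simultaneously~\cite{AJKKS}. It has been computed for simplex codes and for non-systematic first-order Reed-Muller (RM) codes~\cite{KKS}, and its behavior under a Plotkin-type construction is studied in~\cite{CB}. For general linear codes, the dual distance bounds the rate of one symbol~\cite{LS} and the aggregate rate of a set of symbols~\cite{YCB}. These bounds compare the sizes of recovery sets with the total capacity, so they can be tight only when no capacity is left idle.

For $\RM(r,m)$ with the monomial generator matrix, Ly, Soljanin, and Lalitha~\cite{LSL} placed the SRR between two simplices. Their bounds on the maximum total rate $\Lambda(r,m)$ differ by $1-2^{-r}$. The lower one, $2^{m-r}$, is exact for $r=1$~\cite{KKS}. Yu, Sun, and Zhang~\cite{YSZ} showed that it is also exact for $m=r+1$, and they studied demands on two symbols. In a closing remark they state that $\Lambda(2,4)=13/3$, which lies strictly between the two bounds. They exhibit an allocation attaining this value, in which five of the sixteen servers are partly idle.

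We ask why this capacity must stay idle, and what replaces $13/3$ for other parameters. The answer comes from distributions with limited independence. For $1\le r<m$ and unit server capacities, put $d=m-r$, $e=\lfloor d/2\rfloor$, and
\begin{equation}\label{eq:def}
\delta=2^{d}+1-\Lambda(r,m),\qquad
\rho=\frac{4^{e}}{\binom{r+2e}{\le e}}.
\end{equation}
Here $2^d/\rho$ is Rao's lower bound~\cite{Rao} on the number of rows of a binary orthogonal array with $m$ columns and strength $d$. Theorems~\ref{thm:r2} and~\ref{thm:d2} give $\delta$ exactly for $r=2$ and for $d=2$, the two families that meet at $\RM(2,4)$. Theorem~\ref{thm:main} shows that $\rho/12\le\delta\le\rho$ for all parameters. For codes of rate $1/2$, this reduces the uncertainty in $\Lambda$ from almost $1$ to $O(2^{-0.31m})$. Theorem~\ref{thm:asym} shows that $\delta/\rho\to1$ when $m\to\infty$ with $d$ fixed or with $r=o(\sqrt m)$.

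\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$ and $\binom{n}{\le e}=\sum_{i=0}^{e}\binom ni$. We identify $x\in\F_2^m$ with its support and write $|x|$ for its weight. The vectors of weight $t$ form \emph{layer} $t$. The all-zero and all-one vectors are $\zero$ and $\one$. For $S\subseteq[m]$, let $\chi_S(x)=(-1)^{|x\cap S|}$. For a real function $\mu$ on $\F_2^m$, let $\mu(R)=\sum_{x\in R}\mu(x)$ and $\hat\mu(S)=\sum_x\mu(x)\chi_S(x)$. Unless stated otherwise, $\E$ is the average over a uniform $x$. Throughout, $1\le r<m$, and $d,e,\delta,\rho$ are as in~\eqref{eq:def}.

\subsection{Service Rates of Reed-Muller Codes}

The system has a message symbol $s_T\in\F_2$ for each $T\subseteq[m]$ with $|T|\le r$, and a server for each $x\in\F_2^m$. Server $x$ stores $\sum_Ts_T\prod_{i\in T}x_i$. A \emph{recovery set} for $s_T$ is a set of servers whose contents sum to $s_T$ for every message. An \emph{allocation} gives each recovery set $R$ a rate $\lambda_R\ge0$, subject to
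\[
\sum_{R\ni x}\lambda_R\le1,\qquad\forall x\in\F_2^m.
\]
It serves $s_T$ at the sum of the rates of the recovery sets for $s_T$. The SRR is the set of rate vectors obtained in this way, and $\Lambda(r,m)$ is the maximum of $\sum_R\lambda_R$. Requiring recovery sets to be minimal would change neither, since every recovery set contains a minimal one.

\subsection{The Structure of Recovery Sets}

We use the following facts~\cite[Ch.~13]{MS}. The dual of $\RM(r,m)$ is $\RM(d-1,m)$. A nonzero Boolean function of degree at most $j$ is nonzero on at least a $2^{-j}$ fraction of its domain, with equality exactly for indicators of flats of codimension $j$. Moreover, this fraction is never strictly between $2^{-j}$ and $\frac32\cdot2^{-j}$~\cite{BS}.

The subspace $V_T=\{x:x\subseteq T\}$ is a recovery set for $s_T$~\cite{LSL}. Hence $R$ is a recovery set for $s_T$ if and only if
\begin{equation}\label{eq:coset}
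R\sd V_T=\supp f\quad\text{for some }f\in\RM(d-1,m).
\end{equation}

\begin{definition}
A recovery set is \emph{free} if it does not contain $\zero$. A \emph{face} is a coset of some $V_T$ with $|T|=r$, that is, a subcube obtained by fixing $d$ coordinates.
\end{definition}

Every face is a recovery set, because two distinct cosets of $V_T$ together form an $(r+1)$-flat.

\begin{lemma}\label{lem:gap}
A free recovery set that is not a face has at least $3\cdot2^{r-1}$ elements.
\end{lemma}

\begin{proof}
Let $R$ be a free recovery set for $s_T$. In~\eqref{eq:coset} we have $f(\zero)=1$, so $|R|\ge2^{r+1}-2^{|T|}$. This settles $|T|<r$. If $|T|=r$, the indicator of $R$ has degree at most $d$, so $|R|=2^r$ or $|R|\ge3\cdot2^{r-1}$. In the first case $\supp f$ is an $(r+1)$-flat that is the disjoint union of $R$ and $V_T$, so $R$ is a face.
\end{proof}

\subsection{Limited Independence}

A distribution on $\F_2^n$ is \emph{$t$-wise independent} if any $t$ coordinates are jointly uniform. It is \emph{symmetric} if it is constant on each layer. A symmetric distribution is $t$-wise independent if and only if $|x|$ has the same first $t$ moments as under the uniform distribution. Let $M(n,t)$ be the largest mass that a $t$-wise independent distribution can put on $\zero$. The next facts are stated in the cited works for $\one$, which is equivalent.

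\begin{lemma}[{\cite{BGP,Pre}; see \cite[(1.1), (2.5), Theorem~2.2]{PYY}}]\label{lem:known}
Let $2\le2e<n$. Then $M(n+1,2e+1)=M(n,2e)/2$. Moreover, $M(n,2e)=\E\,p(|x|)$, with $x\in\F_2^n$, for a real polynomial $p$ of degree $2e$ such that $p(0)=1$ and the roots of $p$ form $e$ pairs of consecutive integers in $[n]$.
\end{lemma}

\section{Total Service Rate of High-Order Reed-Muller Codes}

The bounds of~\cite{LSL} read $2^d\le\Lambda(r,m)\le1+(2^m-1)/2^r$, or equivalently $2^{-r}\le\delta\le1$. For $\RM(2,4)$ they give $4\le\Lambda\le4.75$. We improve both sides with the two certificates below.

\begin{definition}
A \emph{cover} is a probability distribution $\mu$ on $\F_2^m$ with $\mu(R)\ge2^{-d}$ for every free recovery set $R$. A \emph{face load} is a nonnegative linear combination of indicators of free faces.
\end{definition}

Any nonnegative function that vanishes at $\zero$ and depends on at most $d$ coordinates is a face load, and so is any sum of such functions.

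\begin{lemma}\label{lem:cert}
(i) Every cover $\mu$ satisfies $\delta\ge2^d\mu(\zero)$.

(ii) If $p\ge0$ and $1-p$ is a face load, then $\delta\le2^d\E p$. If in addition $p\ge y\omega$, where $y\ge0$ and $\omega$ is a convex combination of indicators of free recovery sets, then $\delta\le2^d\E p-y$.
\end{lemma}

\begin{proof}
(i) Give weight $1$ to server $\zero$ and weight $2^d\mu(x)$ to every other server $x$. Each recovery set has weight at least $1$. By weak linear programming duality, $\Lambda\le1+2^d(1-\mu(\zero))$.

(ii) Give rate $1$ to $V_\emptyset=\{\zero\}$. Use the coefficients of $1-p$ as rates on the faces, and those of $y\omega$ as further rates. No load exceeds $1$. A face contains a $2^{-d}$ fraction of the servers, so the total rate is $1+2^d(1-\E p)+y$.
\end{proof}

A $d$-wise independent distribution gives every face mass exactly $2^{-d}$. The difficulty in showing that it is a cover lies in the other recovery sets. For linear codes this is easy.

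\begin{lemma}\label{lem:linear}
If $C\subseteq\F_2^m$ is a linear code of dual distance greater than $d$, then the uniform distribution on $C$ is a cover, and $\delta\ge2^d/|C|$. In particular, $\delta\ge2^{1-r}$.
\end{lemma}

\begin{proof}
This distribution $\mu$ is $d$-wise independent, so $\mu(V_T)\le2^{-d}$. If $R$ is free, the function $f$ in~\eqref{eq:coset} restricts to a nonzero function of degree at most $d-1$ on $C$. Thus $\mu(R)\ge\mu(\supp f)-\mu(V_T)\ge2^{1-d}-2^{-d}$. For the last claim take the even-weight code.
\end{proof}

\subsection{The Exact Total Rate of $\RM(2,m)$}

\begin{theorem}\label{thm:r2}
For $m\ge3$, we have $\Lambda(2,m)=2^{m-2}+(1-\beta)/2$, where
\[
\beta=\begin{cases}\dfrac1{m-1},&m\text{ even},\\[8pt]
\dfrac{m-2}{m^2-3m+1},&m\text{ odd}.\end{cases}
\]
\end{theorem}

\begin{proof}
We must show that $\delta=(1+\beta)/2$. Let $u(x)=x$ if $|x|$ is odd, and $u(x)=x+\one$ if $|x|$ is even. This map is affine. Put $H(x)=2\lfloor|u(x)|/2\rfloor$.

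Let $R$ be a free recovery set for $s_T$. Form a graph $\Gamma$ on $[m]$ by joining $i\ne j$ when $\{i,j\}\subseteq u(x)$ for an odd number of $x\in R$. The function $u_iu_j$ has degree at most $2$, so $R$ and $V_T$ give the same graph. Hence $\Gamma$ is complete if $|T|\le1$, and it consists of the pairs meeting $T$ if $|T|=2$. In the first two cases below we prove
\begin{equation}\label{eq:H}
H(R)\ge\begin{cases}2(m-1),&m\text{ even},\\2(m-2),&m\text{ odd}.\end{cases}
\end{equation}

\textbf{Case 1:} $|T|=2$, say $T=\{1,m\}$. The number $\lfloor|u|/2\rfloor$ counts the $i\in u$ for which $|u\cap[i-1]|$ is odd. For fixed $i$, the number of $x\in R$ for which $u(x)$ counts $i$ has the parity of the number of neighbors of $i$ in $[i-1]$. The latter is $1$ for $2\le i\le m-1$, and $m-1$ for $i=m$. This gives~\eqref{eq:H}.

\textbf{Case 2:} $|T|\le1$, and $u(x)\ne[m]$ for all $x\in R$. Call the sets $u(x)$ with $x\in R$ and $|u(x)|\ge2$ \emph{blocks}, counted with multiplicity. Every pair lies in an odd number of blocks, so every element lies in at least two. If every element lies in at least three, then $H(R)\ge2m$, because a block $u$ contributes at least $2|u|/3$.

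Otherwise some $i$ lies in exactly two blocks $u,u'$. Then $u\cap u'=\{i\}$ and $u\cup u'=[m]$. These two blocks contribute $m$ if $m$ is even, and at least $m-1$ if $m$ is odd. The other blocks $u''$ cover all pairs between $u\setminus\{i\}$ and $u'\setminus\{i\}$, so they form a connected hypergraph on $m-1$ vertices. They contribute at least $\sum(|u''|-1)\ge m-2$, and~\eqref{eq:H} follows.

If $m$ is even, then $u$ is a bijection with $u(\zero)=[m]$, so there is no other case. Here $\E H=(m-1)/2$, and $\mu=\beta H/2^{m-1}$ is a cover with $2^d\mu(\zero)=(1+\beta)/2$.

For odd $m$, put $\epsilon=1/(m-2)$, so that $1/\beta=m-1-\epsilon$. Let $H'=H+1-\epsilon$ on vectors of even weight, and $H'=H$ elsewhere. Every $|u(x)|$ is now odd, which gives $\E H'=1/(2\beta)$ and $H'(\zero)=1+1/\beta$. Therefore $\mu=\beta H'/2^{m-1}$ is a cover with $2^d\mu(\zero)=(1+\beta)/2$, provided that $H'(R)\ge2/\beta$. By Lemma~\ref{lem:linear}, $R$ has at least two points of even weight, so~\eqref{eq:H} proves this in Cases 1 and 2.

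\textbf{Case 3:} $m$ is odd, $|T|\le1$, and $\one\in R$. For each $i$, the indicator of $\{x:|x|\text{ even},\ x_i=0\}$ has degree $2$ and sums to $1$ over $V_T$. Hence $R$ contains an $x$ of even weight with $i\in u(x)$. For even $|x|$ we have $H'(x)=|u(x)|-\epsilon\ge(1-\epsilon)|u(x)|$. Adding $H'(\one)=m-1$, we get
\[
H'(R)\ge m-1+m(1-\epsilon)=2/\beta.
\]

\noindent\underline{Achievability:}
For even $m$ let $y=0$ and $\gamma=1/(m-1)$. For odd $m$ let $y=1/(m^2-3m+1)$ and $\gamma=(m-1)y$. Put $g_j=(-1)^j(1-j\gamma)$ for $0\le j\le d$, so that $g_0=1$ and $|g_j|\le1$. For $j\ge1$, spread the rate $\binom dj-g_j$ evenly over the faces whose fixed coordinates contain $j$ ones. Such a face has $1,2,1$ points in layers $j,j+1,j+2$. The unused capacity $p(x)$ is therefore constant on each layer, and
\[
\sum_xp(x)z^{|x|}=(1+z)^2\sum_{j=0}^{d}g_jz^j.
\]
For even $m$ the right side is $1+(1+\gamma)z+\gamma z^m$. For odd $m$ it is
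\[
1+m(m-2)y\,z+my\,z^{m-1}+y\,z^m.
\]
In the odd case, $p\ge y$ on the union $R^*$ of layers $1$, $m-1$, and $m$. A monomial of degree $0$, $1$, or $2$ equals $1$ at $2m+1$, $m+1$, or $m-1$ points of $R^*$, respectively. So $R^*$ is a free recovery set for $s_\emptyset$. In both cases Lemma~\ref{lem:cert}(ii) gives $\delta\le\frac14\sum_xp(x)-y=(1+\beta)/2$.
\end{proof}

\subsection{The Exact Total Rate of $\RM(r,r+2)$}

Let $k=\lfloor m/2\rfloor+1$. When $m\equiv1\pmod4$ there is a correction term. To state it, put $\pi_\ell(t)=\binom\ell t/\binom mt$ and
\begin{align*}
D_\ell&=1-\tfrac{k+1}{2k}\pi_\ell(k-1)-\tfrac{k^2-1}{k^2}\pi_\ell(k)-\tfrac{k-1}{2k}\pi_\ell(k+1),\\
q^*&=\max_{0\le\ell\le m-2}\ \frac{\frac14-\frac{2k-1}{2k}\pi_\ell(k)}{D_\ell}.
\end{align*}

\begin{theorem}\label{thm:d2}
For $m\ge3$,
\[
\Lambda(m-2,m)=\begin{cases}5-\dfrac2k,&m\not\equiv1\pmod4,\\[8pt]
5-\dfrac2k+\dfrac{4q^*}{k^2},&m\equiv1\pmod4.\end{cases}
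\]
In the second case $1/4\le q^*<1/2$.
\end{theorem}

\begin{proof}
By~\eqref{eq:coset}, the free recovery sets are $V_T\sd E_S$, where $S\subseteq[m]$ and $E_S=\{x:\chi_S(x)=1\}$. For a pairwise independent $\mu$,
\begin{equation}\label{eq:four}
\mu(V_T\sd E_S)\ge\mu(E_S)-\tfrac14=\tfrac14+\tfrac12\hat\mu(S).
\end{equation}
Let $\nu_k$ be the symmetric distribution on $\F_2^{2k-1}$ with mass $1/(2k)$ at $\zero$ and the rest on layer $k$. That layer is the middle layer of $\F_2^{2k}$ conditioned on the last coordinate being zero. The mean of $\chi_S$ on the middle layer is the coefficient of $z^{|S|}$ in $(1-z^2)^k$, divided by $\binom{2k}{|S|}$. With $j=\lceil|S|/2\rceil$, it follows that
\[
\hat\nu_k(S)=\frac1{2k}+(-1)^j\,\frac{2k-1}{2k}\prod_{i=1}^{j}\frac{2i-1}{2k-2i+1}.
\]
The product is invariant under $j\mapsto k-j$ and is at most $1/(2k-1)$ for $1\le j\le k-1$, with equality at $j=1$. So $\nu_k$ is pairwise independent, and $\hat\nu_k(S)\ge0$ unless $k$ is odd and $S=[2k-1]$.

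\textbf{Case 1:} $m\not\equiv1\pmod4$. Then $m=2k-2$, or $m=2k-1$ with $k$ even. By~\eqref{eq:four}, the marginal of $\nu_k$ on the first $m$ coordinates is a cover. Hence $\delta\ge2/k$.

\textbf{Case 2:} $m=2k-1$ with $k\ge3$ odd. Solving the moment equations shows that a symmetric pairwise independent distribution on layers $0,k-1,k,k+1$ has layer masses
\[
\tfrac{k-2q}{2k^2},\quad\tfrac{k+1}{2k}q,\quad\tfrac{2k-1}{2k}-\tfrac{k^2-1}{k^2}q,\quad\tfrac{k-1}{2k}q
\]
for some $q$. Call this measure $\mu_q$. Then $\mu_0=\nu_k$, and the marginal of $\nu_{k+1}$ is $\mu_{q_1}$ with $q_1=k/(2k+2)$. Since $k+1$ is even, $\hat\mu_{q_1}\ge0$ and $\mu_{q_1}$ is a cover. For $0\le q\le q_1$, convexity shows that $\mu_q$ is a distribution with $\hat\mu_q(S)\ge0$ for all $S\ne[m]$.

It remains to consider the sets $R_\ell=V_T\sd E_{[m]}$ with $|T|=\ell$. Such a set contains a fraction $\omega_\ell(t)$ of layer $t$, where $\omega_\ell(t)=\pi_\ell(t)$ for odd $t$ and $\omega_\ell(t)=1-\pi_\ell(t)$ for even $t$. Thus
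\[
\mu_q(R_\ell)=\tfrac{2k-1}{2k}\pi_\ell(k)+qD_\ell.
\]
For $t\ge k-1$ we have
\begin{equation}\label{eq:pi}
\pi_\ell(t)\le\pi_{m-2}(k-1)=\tfrac{k}{2(2k-1)}\le\tfrac3{10},
\end{equation}
so $D_\ell>0$. Therefore $q^*$ is the least $q$ with $\mu_q(R_\ell)\ge1/4$ for all $\ell$. In particular $q^*\le q_1$, and $\ell=0$ gives $q^*\ge1/4$. So $\mu_{q^*}$ is a cover, and $\delta\ge4\mu_{q^*}(\zero)=2/k-4q^*/k^2$.

\noindent\underline{Achievability:}
Write $t=|x|$. If a quadratic $p(t)$ has $p(0)=1$, $p(1)\le1$, and $p(m)\le1$, then $1-p$ is a nonnegative combination of
\[
t(m-t)=\sum_{i\ne j}x_i(1-x_j),\qquad t(t-1)=\sum_{i\ne j}x_ix_j,
\]
so it is a face load. In Case 1 take $p(t)=\frac{(k-1-t)(k-t)}{(k-1)k}$. It is nonnegative on the integers and has mean $1/(2k)$, so $\delta\le2/k$.

In Case 2, let $\ell$ attain the maximum defining $q^*$. Let
\[
P(k+s)=\pi_\ell(k)+As+Bs^2
\]
agree with $\omega_\ell(k+s)$ at $s=0,\pm1$. By~\eqref{eq:pi}, $|A|\le3/20$ and $B\ge2/5$. Hence $P(k+s)\ge1$ for $|s|\ge2$, and $P\ge\omega_\ell$ on every layer. Also $P(0)-P(1)=mB-A>0$ and $P(0)-P(m)=m(B-A)>0$. Put $y=1/P(0)$ and $p=yP$. The function $\omega_\ell(|x|)$ is the average of the indicators of the sets $R_\ell$, so Lemma~\ref{lem:cert}(ii) gives $\delta\le4\E p-y$. By pairwise independence we may compute $\E p$ under $\mu_{q^*}$:
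\[
\E p=\mu_{q^*}(\zero)+y\,\mu_{q^*}(R_\ell)=\mu_{q^*}(\zero)+y/4.
\]
Thus $\delta\le4\mu_{q^*}(\zero)$.
\end{proof}

\subsection{Bounds for Arbitrary Parameters}

Let $n=r+2e\in\{m-1,m\}$ and $W=\binom n{\le e}$, so that $\rho=4^e/W$. It is known that $M(n,2e)\le1/W$~\cite{BGP}, and~\cite{PYY} gives a lower bound when $e$ is at most a small multiple of $n$. We need the following auxiliary estimate for unbiased bits. We claim no novelty for it and include a proof for completeness.

\begin{lemma}\label{lem:aux}
If $e\ge1$ and $3(r+1)^2\ge n+1$, then $M(n,2e)\ge1/(4W)$.
\end{lemma}

\begin{proof}
Write $M=M(n,2e)$ and $N=n+1$. The polynomial of Lemma~\ref{lem:known} factors as $p(t)=Q(t)Q(t+1)$ with $Q$ real of degree $e$. On $\F_2^N$ expand $Q(|x|)=\sum_{|S|\le e}c_{|S|}\chi_S(x)$. For $0\le j\le e$ put $\theta_j=N-2j\ge r+1$, and let $U_i=\sum_{j\le e}\binom Nj\theta_j^{\,i}$. If $x'$ is $x$ with its last coordinate flipped, Parseval's identity gives
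\[
M=\E\,Q(|x|)Q(|x'|)=\frac1N\sum_{j\le e}\binom Nj\theta_jc_j^2.
\]
Also $Q(0)=\sum_j\binom Njc_j$ and $Q(1)=\frac1N\sum_j\binom Nj\theta_jc_j$. Applying Cauchy--Schwarz to each,
\[
1=Q(0)^2Q(1)^2\le M^2U_{-1}U_1\le\frac{M^2U_0U_1}{r+1}.
\]
The identities
\begin{align*}
\tbinom Nj\theta_j&=N\bigl[\tbinom nj-\tbinom n{j-1}\bigr],\\
\tbinom Nj(\theta_j^2-N)&=N\bigl[(n-2j)\tbinom nj-(n-2j+2)\tbinom n{j-1}\bigr]
\end{align*}
telescope and give $U_2=NU_0+rU_1$. Let $a=U_1/U_0\ge r+1$. From $U_1^2\le U_0U_2$ we get $a\le r+N/a\le4(r+1)$. Hence $1\le4M^2U_0^2$, and $U_0\le2W$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
For all $1\le r<m$,
\[
2^{m-r}+1-\rho\ \le\ \Lambda(r,m)\ \le\ 2^{m-r}+1-\frac\rho{12}.
\]
\end{theorem}

\begin{proof}
We first show that $\delta\ge\rho/12$. If $d=1$, Lemma~\ref{lem:linear} with the repetition code gives $\delta\ge1=\rho$. So assume $e\ge1$.

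\textbf{Case 1:} $3(r+1)^2\ge n+1$. Mix a distribution attaining $M(m,d)$, with weight $1/3$, and the uniform distribution, with weight $2/3$. Every face gets mass $2^{-d}$. By Lemma~\ref{lem:gap}, every other free recovery set gets at least $\frac23\cdot3\cdot2^{r-1-m}=2^{-d}$ from the uniform part alone. So the mixture is a cover, and Lemmas~\ref{lem:known} and~\ref{lem:aux} give
\[
\delta\ge\tfrac13\,2^dM(m,d)=\tfrac13\,4^eM(n,2e)\ge\rho/12.
\]

\textbf{Case 2:} $3(r+1)^2\le n$. For any $r\ge1$, the difference $2^n-2W$ is a sum of $r-1$ binomial coefficients, each at most $2^n\sqrt{2/(\pi n)}$. With Lemma~\ref{lem:linear} this gives, for all parameters,
\begin{equation}\label{eq:small}
\frac\delta\rho\ge\frac{2^{1-r}W}{4^e}=\frac{2W}{2^n}\ge1-(r-1)\sqrt{\frac2{\pi n}}.
\end{equation}
In the present case the right side exceeds $1-\sqrt{2/(3\pi)}>1/2$.

\noindent\underline{Achievability:}
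We turn the squared kernel from the classical proof of Rao's bound into an allocation. Let
\[
p(x)=\Bigl(\frac1W\sum_{S\subseteq[n],\,|S|\le e}\chi_S(x)\Bigr)^{2}\prod_{n<i\le m}\frac{1+\chi_{\{i\}}(x)}2.
\]
Then $p\ge0$, $p(\zero)=1$, and $\E p=2^{n-m}/W$. Expanding gives $p=\sum_{|S|\le d}a_S\chi_S$ with all $a_S\ge0$ and $\sum_Sa_S=1$. Hence
\[
1-p=\sum_{|S|\le d}a_S(1-\chi_S).
\]
Each $1-\chi_S$ is nonnegative, vanishes at $\zero$, and depends on at most $d$ coordinates. So $1-p$ is a face load, and Lemma~\ref{lem:cert}(ii) gives $\delta\le2^d\E p=\rho$.
\end{proof}

\subsection{Sharp Asymptotics}

For fixed $d$ the constant $12$ can be removed asymptotically. Instead of mixing in the uniform distribution, we build the cover from random flats on which the weight is almost constant. Restriction to random subcubes is also the idea behind the distance lemma for Boolean slices in~\cite{ABSS}.

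\begin{theorem}\label{thm:asym}
If $m\to\infty$ with $r=o(\sqrt m)$, or with $m-r$ fixed, then
\[
\Lambda(r,m)=2^{m-r}+1-(1-o(1))\rho.
\]
\end{theorem}

\begin{proof}
We know that $\delta\le\rho$, with equality for $d=1$. For $r=o(\sqrt m)$ the claim follows from~\eqref{eq:small}. Now fix $d\ge2$ and $0<\eta<1$, and put $a=(1-\eta)e!/m^e$. Since $\rho\sim4^ee!/m^e$, it suffices to find, for all large $m$, a cover with $2^d\mu(\zero)\ge4^ea$. Let $Y=(2|x|-m)/\sqrt m$ and $K=2^{d+2}d^2$.

\textbf{Step 1: random flats.} For real $y$, define a symmetric distribution $\sigma_y$ as follows. Choose $\phi:[m]\to\{0,\dots,K\}$ uniformly, and let $I_j=\phi^{-1}(j)$. Choose $b\in\F_2^m$ uniformly subject to having $\lfloor|I_j|/2\rfloor$ ones in $I_j$ for $j\ge1$, and $\lfloor(|I_0|+y\sqrt m)/2\rfloor$ ones in $I_0$, the last number being truncated to $[0,|I_0|]$. Output $x_i=b_i+z_{\phi(i)}$, where $z_0=0$ and $(z_1,\dots,z_K)$ is uniform in $\F_2^K$. Under $\sigma_y$, the variable $Y$ is bounded and tends to $y$ in probability. So its $i$-th moment tends to $y^i$.

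We claim that every nonzero $f\in\RM(d-1,m)$ satisfies
\begin{equation}\label{eq:spread}
\sigma_y(\supp f)\ge(1-d^2/K)\,2^{1-d}.
\end{equation}
For a homogeneous multilinear polynomial $F$, let $\bar F$ be its image in $\F_2[z_1,\dots,z_K]/(z_1^2,\dots,z_K^2)$ under $x_i\mapsto z_{\phi(i)}$. We show by induction on $t$ that a nonzero $F$ of degree $t$ has $\bar F=0$ with probability at most $(1+\dots+t)/K$. This is clear for $t=0$. For $t\ge1$ write $F=x_ig+h$, where $g\ne0$ and neither $g$ nor $h$ involves $x_i$. Fix $\phi$ outside $i$ so that $\bar g\ne0$. Then $\bar F=0$ means that $z_j\bar g=\bar h$ for $j=\phi(i)$. If $\bar h\ne0$, then $z_j$ must divide every monomial of $\bar h$. If $\bar h=0$, then $j=0$ or $z_j$ divides every monomial of $\bar g$. Either way at most $t$ values of $j$ qualify, which completes the induction.

Apply this to the top-degree part $F$ of $f$, of degree $t\le d-1$. For every $b$, the degree-$t$ part of $f$ as a Boolean function of $z$ is $\bar F$. So with probability at least $1-d^2/K$ this function is nonzero, and it then equals $1$ for at least a $2^{1-d}$ fraction of all $z$. This proves~\eqref{eq:spread}.

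\textbf{Step 2: matching moments.} Let $Z$ be a standard normal variable. For a real polynomial $P$ of degree at most $2e$, with coefficient $P_{2e}$ at $y^{2e}$, put
\[
L(P)=\E P(Z)-(1-\eta)\,e!\,P_{2e}.
\]
If $\deg Q\le e$, expansion in Hermite polynomials gives $\E Q(Z)^2\ge e!\,Q_e^2$, where $Q_e$ is the coefficient of $y^e$. Hence $L(Q^2)\ge\eta\,\E Q(Z)^2$. A nonnegative univariate polynomial is a sum of squares, so $L$ is positive on every nonzero nonnegative $P$. Also $L(1)=1$. By the supporting hyperplane theorem, $\xi=(L(y^i))_{i=1}^{2e}$ is an interior point of the convex hull of the curve $(y,\dots,y^{2e})$. It is therefore interior to the convex hull of finitely many points of the curve, with parameters $y_1,\dots,y_J$ independent of $m$.

By the convergence of binomial moments, the vector
\[
\Bigl(\frac{\E Y^i-a(-\sqrt m)^i}{1-a}\Bigr)_{i=1}^{2e}
\]
tends to $\xi$. For large $m$ it is thus the moment vector of $Y$ under some convex combination $\sigma$ of $\sigma_{y_1},\dots,\sigma_{y_J}$. Let $\mu$ be $(1-a)\sigma$ plus a mass $a$ at $\zero$. If $d$ is odd, replace $\mu$ by the average of $\mu$ and its translate by $\one$, which makes all odd moments of $Y$ vanish. In both cases $\mu$ is symmetric and $d$-wise independent, and $2^d\mu(\zero)\ge4^ea$. Translation preserves degree, so~\eqref{eq:spread} gives, for large $m$,
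\begin{equation}\label{eq:spread2}
\mu(\supp f)\ge(1-2^{-d-1})\,2^{1-d}
\end{equation}
for every nonzero $f\in\RM(d-1,m)$.

\textbf{Step 3: $\mu$ is a cover.} Faces have mass $2^{-d}$. Let $R$ be a free recovery set for $s_T$ that is not a face.

Suppose that $|T|<r$. By symmetry, $\mu(V_T)$ is at most the $\mu$-mean of $\binom{m-|x|}{d+1}/\binom m{d+1}$. This mean tends to $2^{-d-1}$, because $Y^2$ has $\mu$-mean $1$. By~\eqref{eq:coset} and~\eqref{eq:spread2}, $\mu(R)\ge(\frac74-\frac12-o(1))2^{-d}\ge2^{-d}$ for large $m$, uniformly in $R$.

Suppose that $|T|=r$. Then~\eqref{eq:spread2} applies to $R\sd V$ for each of the $2^d$ cosets $V$ of $V_T$. Averaging over these cosets,
\[
(1-2^{1-d})\,\mu(R)+2^{-d}\ge(1-2^{-d-1})\,2^{1-d},
\]
and again $\mu(R)\ge2^{-d}$.
\end{proof}

\begin{remark}
For fixed $r$, the quantity $2^{-r}/\rho=2^{-n}\binom n{\le e}$ is nondecreasing in $e$, since its increment is $2^{-n-2}[\binom n{e+1}-\binom ne]\ge0$. Thus $\rho\le4/(r+3)$ whenever $m\ge r+2$. If also $r\ge2$, then $\Lambda(r,m)>2^{m-r}$.

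The polytope $\mathcal B$ of~\cite[Remark~1]{YSZ} is generated by demands on at most two symbols, each of total rate at most $2^{m-r}$. So for every $r\ge2$ and $m\ge r+2$ the SRR contains points outside $\mathcal B$, and their advantage in total rate tends to one full unit as $r$ grows. On the other side, Lemma~\ref{lem:linear} shows that the sum-rate bound of~\cite{LSL} is never attained for $r\ge1$.
\end{remark}

\begin{example}
For $\RM(2,4)$, both Theorem~\ref{thm:r2} and Theorem~\ref{thm:d2} lead to weight $1$ on server $\zero$ and weight $1/3$ on each of the ten servers in layers $2$ and $3$. The total is $13/3$. The five remaining servers are exactly those left partly idle in~\cite{YSZ}.

Lemma~\ref{lem:linear} and Theorem~\ref{thm:main} also give $\delta=\rho$ whenever a linear code meets the Rao bound. This holds for $d=3$ and $m=2^s\ge4$, with $C=\RM(1,s)$. It holds for $(r,m)=(17,23)$ and $(17,24)$, with the $[23,11,8]$ and $[24,12,8]$ Golay codes. Some exact values are listed below.
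\begin{center}
\begin{tabular}{ccc}
\toprule
$(r,m)$ & Bounds of~\cite{LSL} & $\Lambda(r,m)$\\
\midrule
$(2,4)$ & $[4,\ 4.75]$ & $13/3$\\
$(2,5)$ & $[8,\ 8.75]$ & $92/11$\\
$(3,5)$ & $[4,\ 4.875]$ & $187/42$\\
$(4,6)$ & $[4,\ 5-2^{-4}]$ & $9/2$\\
$(5,8)$ & $[8,\ 9-2^{-5}]$ & $17/2$\\
$(17,24)$ & $[128,\ 129-2^{-17}]$ & $129-1/32$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{remark}
Smallest recovery sets do not always suffice. For $\RM(3,5)$, the distribution $\nu_3$ shows that the sets $V_T$ and the faces give a total rate of at most $13/3<187/42$. For $r\ge3$ and $d\ge3$ we have determined $\Lambda(r,m)$ exactly only when a linear code meets the Rao bound. We also leave open the limiting behavior of $\delta/\rho$ outside the two ranges of Theorem~\ref{thm:asym}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AJKKS} M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, and E.~Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021, arXiv:2009.01598.

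\bibitem{KKS} F.~Kazemi, S.~Kurz, and E.~Soljanin, ``A geometric view of the service rates of codes problem and its application to the service rate of the first order Reed-Muller codes,'' in \emph{Proc. IEEE ISIT}, 2020, arXiv:2001.09121.

\bibitem{CB} P.~Choudhary and M.~Bhaintwal, ``Recovery set structures and service rates of codes obtained by the Plotkin-type construction,'' arXiv:2610.01900, 2026.

\bibitem{LS} H.~Ly and E.~Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' arXiv:2506.16983, 2025.

\bibitem{YCB} M.~Yadav, P.~Choudhary, and M.~Bhaintwal, ``Bounds on the service rates of linear codes and their connections to combinatorial designs,'' arXiv:2610.26683, 2026.

\bibitem{LSL} H.~Ly, E.~Soljanin, and V.~Lalitha, ``On the service rate region of Reed-Muller codes,'' arXiv:2501.13105, 2025; presented in part at IEEE ISIT 2025.

\bibitem{YSZ} C.~Yu, L.~Sun, and Y.~Zhang, ``New results towards the characterization of service rate region of Reed-Muller codes,'' arXiv:2608.00810, 2026.

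\bibitem{Rao} C.~R. Rao, ``Factorial experiments derivable from combinatorial arrangements of arrays,'' \emph{Suppl. J. Roy. Statist. Soc.}, vol.~9, pp.~128--139, 1947.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{BS} E.~R. Berlekamp and N.~J.~A. Sloane, ``Restrictions on weight distribution of Reed-Muller codes,'' \emph{Inform. Control}, vol.~14, pp.~442--456, 1969.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.

\bibitem{Pre} A.~Pr\'ekopa, ``Boole-Bonferroni inequalities and linear programming,'' \emph{Oper. Res.}, vol.~36, pp.~145--162, 1988.

\bibitem{PYY} R.~Peled, A.~Yadin, and A.~Yehudayoff, ``The maximal probability that $k$-wise independent bits are all 1,'' \emph{Random Structures Algorithms}, vol.~38, 2011, arXiv:0801.0059.

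\bibitem{ABSS} P.~Amireddy, A.~R. Behera, S.~Srinivasan, and M.~Sudan, ``A near-optimal polynomial distance lemma over Boolean slices,'' arXiv:2507.03193, 2025.

\end{thebibliography}

\end{document}
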